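# Almost Global Attitude Synchronization on $SO(3)$ over Rooted Digraphs by Memoryless Periodic Exchange of One Scalar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rigid bodies that measure two non-collinear inertial vectors of unknown direction. We prove that they can synchronize almost globally, and exponentially, while each broadcasts a single scalar and has no controller state. All agents run the same smooth diffusive law, which is periodic in a common clock. The law depends only on a bound on the number of agents, bounds on the edge weights, and a dwell time. It works on every directed graph with a spanning tree, and under switching among such graphs provided the set of roots stays the same. The leaderless and leader–follower problems are solved at the kinematic level and, with sufficiently large damping, at the dynamic level with heterogeneous unknown inertias. The proof shows that spinning about a measured vector lets identical memoryless agents relay information over any number of hops. Neither the spanning tree nor the clock can be dropped. The result is one of existence, and the required gains and frequencies are not estimated.

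## I. Introduction

Attitude synchronization asks a group of rigid bodies to agree on an orientation through local interactions. For integrators, a memoryless diffusive law achieves agreement whenever the graph has a directed spanning tree [1]. On $SO(3)$ the analogous law fails, since it has stable twisted equilibria on long cycles [2]. Directed links also destroy the gradient structure. They can create attracting non-consensus motions even on the two-sphere, as recently shown in discrete time [3].

Several remedies are known. A reshaped potential gives almost global convergence on undirected graphs when full relative attitudes are available [4]. Directed graphs can be handled by giving the agents auxiliary states [5], [6] or, on the circle, by random selection of neighbors [7].

Another line of work reduces what is exchanged. Sarlette and Lageman [8] couple the agents through one vector per link and obtain mainly local results. Boughellaba, Berkane and Tayebi [9] prove almost global stability for memoryless laws that exchange two or more measured vectors over an undirected tree. The velocity-free extension [10] also assumes a tree. Directed and time-varying networks are left open in [9].

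This paper treats such networks under the measurement model of [9], with a single scalar exchanged. The agents share a clock, and the design uses bounds on the network size, the weights and the switching rate. The contributions are as follows.

1. We construct a smooth, periodic, memoryless law, identical for all agents, that achieves almost global synchronization on every rooted digraph within these bounds. The graph may switch if its set of roots is fixed.
2. The same law solves the leader–follower problem. With sufficiently large damping, it also yields a torque that does not use the inertia matrices.
3. We show that a root is necessary and that convergence cannot be global. Without a clock, even three broadcast scalars do not suffice when the agents use a common output map.

Approximating Lie brackets by oscillatory inputs is classical [11]. Michalowsky, Gharesifard and Ebenbauer [12] used it to emulate missing links in distributed optimization over digraphs, with inputs assigned to particular agents along paths of the graph. Here all agents apply the same input, the graph is unknown, and the convergence must be exact. The two new ingredients are a relay mechanism that respects these constraints (Proposition 2) and a flow built from it whose almost global convergence survives approximation errors (Proposition 3).

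Sections II and III give the notation and the problems. Sections IV and V treat the leaderless and leader–follower cases, and Section VI discusses the limits of the design. Proofs are in the appendices.

## II. Preliminaries

### A. Notations

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, let $[y]^\times z=y\times z$, and define $\psi(B)\in\mathbb R^3$ by $[\psi(B)]^\times=(B-B^\top)/2$. The distance on $SO(3)$ is the angle of the relative rotation. We identify the tangent vector $[\Omega]^\times R$ with $\Omega\in\mathbb R^3$. For $u\in\mathbb S^2$, let $X_u$ be the vector field $R\mapsto[u]^\times R$, so that $X_uc=u^\top\nabla c$ for every smooth function $c$. The flow of $X_u$ is $2\pi$-periodic and leaves $R^\top u$ unchanged.

We use the standard potential
$$\varphi(R)=\operatorname{tr}\big(A(I_3-R)\big),\qquad A=\operatorname{diag}(1,2,3).$$
Its critical points $p$ are $I_3$ and the half-turns about $e_1,e_2,e_3$, with distinct values $0,10,8,6$. In the coordinates $R=\exp([\xi]^\times)p$, the respective Hessians $H_p$ are
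$$\operatorname{diag}(5,4,3),\quad \operatorname{diag}(-5,-2,-1),\quad \operatorname{diag}(-1,-4,1),\quad \operatorname{diag}(1,2,-3).\tag{1}$$

For $x=(R_1,\dots,R_n)$, put
$$d(x)=\max_{i,j}\operatorname{dist}(R_i,R_j),\qquad \mathcal A=\{x:d(x)=0\}.$$
A function $c$ on $SO(3)$ also denotes the vector $(c(R_1),\dots,c(R_n))$, and such vectors are multiplied entrywise. A null set is a set of zero volume.

### B. Graph Theory

Fix an integer $N$ and numbers $\alpha\in(0,1]$, $\tau_D>0$. We consider digraphs on $n\le N$ nodes with weights $w_{ij}\in\{0\}\cup[\alpha,1]$, where $w_{ij}>0$ means that $i$ receives from $j$. The Laplacian is given by $(Lq)_i=\sum_jw_{ij}(q_i-q_j)$.

A *root* is a node whose information reaches every node along directed paths. A graph has a root exactly when it has a directed spanning tree. Roots receive only from roots and induce a strongly connected subgraph. Let $\mathbb G$ be the compact set of Laplacians of the above graphs that have a root.

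A topology $L(t)\in\mathbb G$ is *admissible* if it is piecewise constant, its switching times are at least $\tau_D$ apart, and its set of roots does not depend on $t$. This includes every fixed rooted graph, and switching among strongly connected graphs. We use two standard facts about linear consensus (see [1]).

**(G1)** Uniformly on $\mathbb G$, $(I-L/N)^k\to\mathbf 1\pi^\top$. The probability vector $\pi=\pi(L)$ vanishes off the roots and is uniformly positive on them.

**(G2)** Let $L(t)$ be measurable, with weights in $\{0\}\cup[\alpha/2,1]$, and let $j$ be a root at all times. The transition matrix of $\dot\xi=-\varepsilon L(t)\xi$ over an interval of length $\ell$ is stochastic. Its $j$th column is bounded below by a positive number depending only on $N$, $\alpha$ and $\varepsilon\ell$. Hence disagreement decays like $Ce^{-c\varepsilon t}$, with $c,C$ depending only on $N,\alpha$.

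To check (G2), split the interval into $N$ equal parts. In each part, one of the finitely many edge sets is active for a fixed fraction of the time. The transition entries on these edges and on the diagonal are then bounded below. So the set of nodes reached from $j$ grows in each part until it contains all nodes.

## III. Problem Statement

Agent $i$ obeys
$$\dot R_i=R_i[\omega_i]^\times,\tag{2}$$
$$J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i,\tag{3}$$
with $J_i$ symmetric and positive definite. It measures $\omega_i$ and $b_\ell^i=R_i^\top a_\ell$, $\ell=1,2$, where $a_1,a_2$ are unknown, constant, non-collinear unit vectors.

The orthonormal triad built from $b_1^i,b_2^i$ equals $R_i^\top Q$, where $Q$ is the triad built from $a_1,a_2$ [13]. We choose the inertial frame so that $Q=I_3$. Any smooth function of $R_i$ is then a smooth function of agent $i$'s own measurements, computable without knowing $a_1,a_2$.

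Each agent broadcasts one scalar $y_i$ and forms the command
$$y_i=h(t,R_i),\qquad \omega_i^c=g(t,R_i)\sum_jw_{ij}(t)\,(y_j-y_i).\tag{4}$$
The functions $h:\mathbb R\times SO(3)\to\mathbb R$ and $g:\mathbb R\times SO(3)\to\mathbb R^3$ are smooth, periodic in $t$, and common to all agents. An agent needs only the weighted sum in (4) and does not have to distinguish its neighbors. The command vanishes on all of $\mathcal A$, which excludes the trivial solution of always steering to a preassigned attitude.

We call a set *almost globally exponentially stable* if it is uniformly locally exponentially stable and, for every initial time, attracts all initial states outside a null set.

**Problem 1 (Leaderless).** Find $g,h$ that render $\mathcal A$ almost globally exponentially stable for (2), under every admissible topology. Find a torque, using only $\omega_i^c$ and $\omega_i$, that does the same for $\mathcal A\times\{0\}$ and (2)–(3).

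**Problem 2 (Leader–follower).** With the same information, drive all agents to a constant attitude $R_r$ whose vectors $R_r^\top a_\ell$ are known to one agent only.

## IV. Leaderless Distributed Attitude Synchronization

### A. Relaying information without memory

A *protocol* $F$ assigns to each $L\in\mathbb G$ a smooth vector field $F^L$ on $SO(3)^n$, depending continuously on $L$. Convergence of protocols means convergence of all $x$-derivatives, uniformly in $(L,x)$. A protocol is *elementary* if its components are
$$F_i=(Lq)_i\,f(R_i)\tag{5}$$
for smooth $q:SO(3)\to\mathbb R$ and $f:SO(3)\to\mathbb R^3$. These are the fields that (4) produces at a frozen time. Let $\mathfrak L$ be the smallest closed Lie algebra of protocols containing the elementary ones. Operations in $\mathfrak L$ act on all graphs at once.

**Proposition 1.** For every $F\in\mathfrak L$ and $\delta>0$, there are smooth $1$-periodic $g,h$, vanishing near integer times, with the following property. For all $L\in\mathbb G$ and $0\le t-s\le1$, the transition map from $s$ to $t$ of (2) with $\omega_i=\omega_i^c$ is $\delta$-close in $C^1$ to the time-$(t-s)$ flow of $F^L$.

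*Proof:* See Appendix I.

Fix $u\in\mathbb S^2$. A *$u$-signal* is a vector $s=(s_1,\dots,s_n)$ of smooth functions of $R_1^\top u,\dots,R_n^\top u$, depending continuously on $L$. It is *available* if, for every smooth $c$, the protocol with components $c(R_i)s_i\,u$ belongs to $\mathfrak L$. Define
$$m_u=\sum_j\pi_jR_j^\top u,\qquad v_u=\sum_j\pi_j|R_j^\top u-m_u|^2 .$$
Let $\mathcal U=\{(1,\pm1,\pm1)^\top/\sqrt3\}$ and
$$\Gamma(R)=\sum_{u\in\mathcal U}|R^\top u-u|^2\,uu^\top .$$

**Proposition 2.** The following statements hold:

i) The available $u$-signals form a closed vector space that contains $Lq$ for every smooth function $q$ of $R^\top u$. If $s,s'$ are available, so are $ss'$ and $Ls$.

ii) For every such $q$, the signal $q-\mathbf 1\pi^\top q$ is available. So is $D(v_u)\mathbf 1$, for every smooth $D$ on $[0,1]$ with $D(0)=0$.

iii) There is $K\in\mathfrak L$ with $K=O(d^2)$ such that, whenever all roots have the same attitude $R_0$,
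$$K_i=-\Gamma(R_iR_0^\top)\,\nabla\varphi(R_iR_0^\top).\tag{6}$$

*Proof:* See Appendix II.

**Remark 1.** The passage from $s$ to $Ls$ is based on a four-step maneuver. Each agent spins about $u$ by an amount proportional to $s_i$, spins again in response to its neighbors' outputs, and then reverses the first and the second command. Spinning about $u$ does not change $s$, so the reversal needs no stored data. The leftover displacement depends on the neighbors' values $s_j$.

### B. Synchronization at the kinematic level

Let $du$ be the uniform probability measure on $\mathbb S^2$. For positive parameters $M,\varepsilon,\kappa,\sigma$, define
$$F_i=-G(x)\nabla\varphi(R_i)+\varepsilon MK_i+\varepsilon\sum_jw_{ij}\,\psi(R_jR_i^\top),\tag{7}$$
$$G=3\int_{\mathbb S^2}D(v_u)\,uu^\top du,\qquad D(v)=(v+\sigma)^\kappa-\sigma^\kappa .$$
The first term of (7) lies in $\mathfrak L$ by Proposition 2(ii), applied with $c=-X_u\varphi$, and approximation of the integral by finite sums. The last term is a sum of nine elementary protocols, since $\psi(R_jR_i^\top)=\psi((R_j-R_i)R_i^\top)$. Thus $F\in\mathfrak L$.

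While the roots disagree, the first term makes every agent descend $\varphi$. Once they agree, the second draws the other agents toward them. The third provides local exponential stability.

Consider the perturbed model
$$\dot x=F^{L(t)}(x)+r(t,x),\qquad \sup_t\|r(t,\cdot)\|_{C^1}\le\eta,\tag{8}$$
with $r$ piecewise continuous in $t$.

**Proposition 3.** There are positive $M,\varepsilon,\kappa,\sigma,d_0,\eta$ and an integer $T$ such that, for every admissible topology and every $r$ as in (8), the following statements hold:

i) If $r=0$ and $d(x(t_0))\le d_0$, then $d(x(t_0+T))\le d(x(t_0))/4$.

ii) If every node is a root, almost every solution of (8) satisfies $d\le d_0$ for all large $t$.

iii) If the roots are held at a common attitude and the other agents obey (8), the same conclusion holds for almost every initial state of those agents.

*Proof:* See Appendix III.

From now on, $g,h$ are obtained by applying Proposition 1 to this $F$ with $\delta$ sufficiently small. They depend only on $N,\alpha,\tau_D$.

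**Theorem 1.** Consider (2) with $\omega_i=\omega_i^c$ given by (4). For every admissible topology, the following statements hold:

i) Every point of $\mathcal A$ is an equilibrium.

ii) The set $\mathcal A$ is almost globally exponentially stable.

iii) For almost every initial state, the attitudes converge exponentially to a common constant attitude.

*Proof:* See Appendix IV.

### C. Synchronization at the dynamic level

We apply the torque
$$\tau_i=k_\omega(\omega_i^c-\omega_i).\tag{9}$$
It uses neither $J_i$ nor the angular velocities of the neighbors.

**Theorem 2.** Let the eigenvalues of all $J_i$ lie in a given compact subinterval of $(0,\infty)$. There is $k_0$, depending only on this interval and on $N,\alpha,\tau_D$, such that the following holds for every $k_\omega\ge k_0$ and every admissible topology. The set $\mathcal A\times\{0\}$ is almost globally exponentially stable for (2)–(3) with (9), and almost every solution converges exponentially to a point of this set.

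*Proof:* See Appendix IV.

## V. Leader–Follower Distributed Attitude Synchronization

The leader computes $y_r=h(t,R_r)$ from the reference vectors and includes it in (4) as if it came from one more neighbor. We represent the reference by a node at rest that receives from nobody and counts toward the bound $N$. The augmented topology is admissible if it respects the weight and dwell-time bounds and the leader is a root of the agents' graph at all times.

**Theorem 3.** Suppose that the augmented topology is admissible. For every $R_r\in SO(3)$, the following statements hold:

i) Under $\omega_i=\omega_i^c$, the equilibrium of (2) with all $R_i=R_r$ is almost globally exponentially stable.

ii) Under (9), with the inertias and $k_\omega$ as in Theorem 2, the same holds for the equilibrium of (2)–(3) with all $(R_i,\omega_i)=(R_r,0)$.

*Proof:* See Appendix IV.

**Remark 2.** The functions $g,h$ are those of Section IV, so a follower does not need to know whether a leader exists.

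## VI. Limits of the Design

**Proposition 4.** Consider (2) on a fixed graph with $n\ge2$. The following statements hold:

i) If the graph has no root, no law (4) makes $\mathcal A$ asymptotically stable.

ii) No law (4) makes $\mathcal A$ globally asymptotically stable.

iii) Suppose that each agent broadcasts $y_i=h(R_i)$, for a common continuous map $h:SO(3)\to\mathbb R^3$. Let $\omega_i$ be any function of $R_i$ and the received $y_j$ that vanishes on $\mathcal A$. Then $\mathcal A$ is not asymptotically stable.

*Proof:* See Appendix V.

By Theorem 1 and item (i), a fixed digraph can be synchronized almost globally by a law of the form (4) if and only if it has a spanning tree.

The construction nests several approximations and may require very large gains and frequencies. It is not offered as a tuned controller, and no simulations are reported. On a fixed graph, slowing the clock and scaling $g$ by the same factor makes the commands arbitrarily small, at the cost of slower convergence.

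## VII. Conclusions

Given a common clock and bounds on the network, one broadcast scalar per agent suffices for memoryless almost global attitude synchronization on every rooted digraph. The result allows switching with a dwell time and a fixed set of roots, and it extends to torque inputs under large damping. It remains open whether one can allow changing roots or connectivity only on average over time, and how the gains must grow with $N$.

## Appendix I: Proof of Proposition 1

A *word* is a finite concatenation of flows of elementary protocols. A *prefix* is the map obtained by stopping a word at an intermediate time. Call $F$ *approximable* if, for each $t\in\mathbb R$, there are words converging to $e^{tF}$ whose prefixes approach the arc $\{e^{\theta tF}:0\le\theta\le1\}$ uniformly. Convergence is again with all derivatives and uniform in $L$.

Elementary protocols are approximable, and so are scalar multiples and limits of approximable ones. For sums and brackets, use the classical product formulas
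$$\big(e^{tU/k}e^{tV/k}\big)^k\to e^{t(U+V)},\qquad \big(e^{-sV}e^{-sU}e^{sV}e^{sU}\big)^k\to e^{t[U,V]},\quad s=\sqrt{t/k}.$$
For $t<0$, exchange $U$ and $V$ in the second formula. Each block agrees with the time-$t/k$ flow of the limiting field up to $O(k^{-3/2})$ in every $C^m$ norm. Hence the products converge with all derivatives, and their prefixes approach the arc. For fixed $k$, replace each of the finitely many factors by a sufficiently accurate word. The approximable protocols therefore form a closed Lie algebra, which contains $\mathfrak L$.

Choose a large integer $\nu$, and then an accurate word $W$ for $e^{F/\nu}$. After rescaling, $W$ consists of unit-time flows of protocols (5) with data $(f_k,q_k)$. Take smooth functions $\beta_k$ with consecutive disjoint supports in $(0,1/\nu)$ and $\int\beta_k^2=1$. Set
$$h=\sum_k\beta_k(t)q_k(R),\qquad g=-\sum_k\beta_k(t)R^\top f_k(R),$$
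and extend these with period $1/\nu$. The period map is $W$.

The transition map from $s$ to $t$ has the form $P\circ W^j\circ\tilde P^{-1}$, where $P,\tilde P$ are prefixes and $|j/\nu-(t-s)|\le1/\nu$. Its $C^1$ distance from $e^{(t-s)F}$ is $O(1/\nu)$, plus a term that tends to zero with the error of the word. ∎

## Appendix II: Proof of Proposition 2

Write $X=X_u$. For a vector $z$ of functions of $x$, let $\langle z\rangle_u$ be the protocol with components $z_iu$. We omit the subscript when $u$ is fixed. If $X^{(j)}$ denotes $X$ acting on agent $j$, then
$$[\langle z\rangle,\langle z'\rangle]=\Big\langle\sum_j\big(z_jX^{(j)}z'-z'_jX^{(j)}z\big)\Big\rangle.\tag{10}$$
Every $X^{(j)}$ annihilates $u$-signals.

We allow complex-valued functions and work in the complexification of $\mathfrak L$. A function $c$ has *weight* $m\in\mathbb Z$ if $Xc=\mathrm imc$. Weights add under multiplication. By Fourier expansion along the flow of $X$, finite sums of functions with a weight are dense in $C^\infty$.

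Complete $u$ to a positively oriented orthonormal basis $(u,u',u'')$ and put $\zeta=R^\top(u'+\mathrm iu'')/\sqrt2$. Its entries have weight $1$, and $\sum_k|\zeta_k|^2=1$.

**Item (i).** Linearity and closedness are immediate, and $\langle c\,Lq\rangle$ is elementary.

*Products.* By (10), $[\langle cs\rangle,\langle c's'\rangle]=\langle(cXc'-c'Xc)ss'\rangle$. Consequently,
$$\sum_k\Big([\langle c\bar\zeta_ks\rangle,\langle\zeta_ks'\rangle]+[\langle\bar\zeta_ks\rangle,\langle c\zeta_ks'\rangle]\Big)=4\mathrm i\,\langle c\,ss'\rangle,$$
so $ss'$ is available.

*Relay.* Let $s$ be available and put $B(c,c')=\langle c\,L(c's)\rangle$. For arbitrary smooth $c,q$, equation (10) gives
$$[\langle cs\rangle,\langle c\,Lq\rangle]=B(c,\,c\,Xq),$$
because the two terms containing $Xc$ cancel. Every function $f$ of nonzero weight has the form $Xq$. Polarization in $c$ therefore yields
$$B(c,c'f)\equiv-B(c',cf)\pmod{\mathfrak L}\qquad\text{if $f$ has nonzero weight.}\tag{11}$$

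Let $c$ have weight $m\ne2$, and set $\chi=\bar\zeta_k\bar\zeta_l$. The functions $\zeta_l\chi$, $c\chi$, $\zeta_k\chi$ have the nonzero weights $-1$, $m-2$, $-1$. Using them in turn as $f$ in (11) gives
$$B(c,\zeta_k\zeta_l\chi)\equiv-B(\zeta_k,c\zeta_l\chi)\equiv B(\zeta_l,c\zeta_k\chi)\equiv-B(c,\zeta_k\zeta_l\chi).$$
Hence $B(c,|\zeta_k|^2|\zeta_l|^2)\equiv0$. Summing over $k,l$ gives $\langle c\,Ls\rangle=B(c,1)\equiv0$. For $m=2$, exchange $\zeta$ and $\bar\zeta$. By density the conclusion holds for every smooth $c$, so $Ls$ is available.

**Item (ii).** By (i) and (G1), multiplication by $\mathbf 1\pi^\top$ preserves availability, and
$$q-\mathbf 1\pi^\top q=\lim_{k\to\infty}\frac1N\sum_{j<k}(I-L/N)^jLq$$
is available. Apply this to the entries of $R^\top u$ and take the sum of squares. The signal
$$s_i=|R_i^\top u-m_u|^2\tag{12}$$
is therefore available, and so is $\mathbf 1\pi^\top s=v_u\mathbf 1$. Finally, approximate $D$ in $C^\infty[0,1]$ by polynomials without constant term.

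**Item (iii).** Fix $u\in\mathcal U$ and let $s$ be given by (12). Let $q(R)$ be the $(k,l)$ entry of $R$. It is a function of $R^\top e_k$, so $s'=q-\mathbf 1\pi^\top q$ is an available $e_k$-signal. For smooth $c,c'$, consider
$$Z=[\langle s\rangle_u,\langle cc's'\rangle_{e_k}]-[\langle cs\rangle_u,\langle c's'\rangle_{e_k}]\in\mathfrak L.$$
Since $s=O(d^2)$ and $s'=O(d)$, one has $Z=O(d^2)$.

On the set where all roots equal $R_0$, the root components of these four fields vanish. The fields are thus tangent to this set, and on it they act on each agent separately, with $R_0$ as a constant parameter. The identity $[U,cV]-[cU,V]=(Uc)V+(Vc)U$ gives there
$$Z_i=s_is_i'\,c'\big((X_uc)\,e_k+(X_{e_k}c)\,u\big).$$

Every smooth one-form on $SO(3)$ is a finite sum of forms $c'\,dc$. Since $u$ and $e_k$ are independent, we may choose a form that vanishes on $X_u$ and equals $-A_{kk}X_uq$ on $X_{e_k}$. The corresponding sum of protocols $Z$ has components $-A_{kk}\,s_is_i'\,(X_uq)\,u$.

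Sum over $k,l$ and $u\in\mathcal U$. Because
$$\varphi(RR_0^\top)=\tfrac12\sum_{k,l}A_{kk}(R-R_0)_{kl}^2,$$
the resulting protocol $K$ satisfies (6). ∎

## Appendix III: Proof of Proposition 3

We begin with two elementary lemmas.

**Lemma 1.** For each $B\ge1$ there are $C,\rho_*>0$ with the following property. Let
$$\dot R=[-P(t)\nabla\varphi(R)+e(t)]^\times R,$$
where $P$ is symmetric, $\gamma(t)I\le P(t)\le B\gamma(t)I$ and $\inf\gamma>0$. If $\limsup|e|/\gamma<\rho\le\rho_*$, then $R(t)$ eventually stays within $C\rho$ of one critical point of $\varphi$.

*Proof:* Rescale time so that $\gamma=1$, and discard an initial interval so that $|e|\le\rho$. The set $\{|\nabla\varphi|\le2\rho\}$ lies in balls of radius $C'\rho$ about the critical points. Outside these balls, $\dot\varphi\le-|\nabla\varphi|^2/2$ and the speed is at most $(B+1)|\nabla\varphi|$.

The solution therefore visits the balls at arbitrarily late times. It can pass from one ball to another only if the critical value drops, so eventually it visits only one. An excursion to distance $C\rho$ from its center lowers $\varphi$ by at least $c(C^2-C'^2)\rho^2$. For large $C$ this exceeds the oscillation $O(\rho^2)$ of $\varphi$ on the ball, and the solution could not return. ∎

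**Lemma 2.** (a) A closed subset of $\mathbb R^m$ is null if no difference of two distinct points of it lies in a given nonempty open cone.

(b) Let $\Lambda$ have an eigenvalue with positive real part. There is $\delta_\Lambda>0$ with the following property. If $\|\partial_\xi f(t,\xi)-\Lambda\|\le\delta_\Lambda$ on a compact convex set, the solutions of $\dot\xi=f(t,\xi)$ that remain in that set start from a null set.

*Proof:* The set in (a) has no Lebesgue density point. For (b), choose $\lambda>0$ so that $\Lambda-\lambda I$ is hyperbolic and still unstable. There is a quadratic form $V$, positive somewhere, with $\dot V\ge2\lambda V+|z|^2$ along $\dot z=\Lambda z$. For small $\delta_\Lambda$, the difference $z$ of two solutions remaining in the set satisfies $\dot V\ge2\lambda V$. Boundedness forces $V(z)\le0$, and (a) applies. ∎

Transition maps are diffeomorphisms, so Lemma 2 also covers solutions that are trapped only from some integer time on.

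We fix the parameters in the order $M,\varepsilon,\kappa,\sigma,\eta$, with $M$ large and each later one small in terms of the earlier ones. The constants $c,C$, and those in $O(\cdot)$, depend only on $\mathbb G$ and, after Step 1, on $M$.

**Step 1: item (iii).** Let $R_0$ be the attitude of the roots. Then $G=0$, and replacing $R_i$ by $R_iR_0^\top$ reduces the problem to $R_0=I_3$. Take $\eta\le\varepsilon$ and use the time $\varepsilon Mt$. Each non-root agent has velocity
$$-\Gamma(R_i)\nabla\varphi(R_i)+O(1/M),$$
where the remainder is bounded in $C^1$.

Any three vectors of $\mathcal U$ are independent, and a nontrivial rotation fixes at most one of them. Hence $c\,\theta^2I\le\Gamma(R)\le C\theta^2I$, where $\theta=\operatorname{dist}(R,I_3)$. Apply Lemma 1 with
$$P=\Gamma+M^{-2/3}I,\qquad e=M^{-2/3}\nabla\varphi+O(1/M).$$
Since $|\nabla\varphi|\le C\theta$, we have $|e|/\gamma=O(M^{-1/3})$. Each agent thus eventually stays within $O(M^{-1/3})$ of a critical point $p_i$.

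If some $p_i\ne I_3$, the block $-\Gamma(p_i)H_{p_i}$ of the unperturbed linearization has a positive eigenvalue. For large $M$, Lemma 2(b) shows that this case occurs only on a null set.

Otherwise, all agents eventually lie in a small ball about $I_3$ on which $\varphi$ is geodesically convex. The vector $\psi(R_jR_i^\top)$ points along the geodesic from $R_i$ to $R_j$ and has length $\sin\theta_{ij}$, where $\theta_{ij}=\operatorname{dist}(R_i,R_j)$. In the original time, $\varphi_i=\varphi(R_i)$ therefore satisfies
$$\dot\varphi_i\le\varepsilon\sum_jw_{ij}\frac{\sin\theta_{ij}}{\theta_{ij}}(\varphi_j-\varphi_i)+C\eta .$$
Since $\varphi_j=0$ at the roots, comparison and (G2) give $\limsup\varphi_i\le C\eta/\varepsilon$. This proves (iii) for small $\eta$, whatever $d_0>0$ is chosen below.

**Step 2: item (i).** Near $\mathcal A$, write $R_i=\exp([\xi_i]^\times)R_1$. The matrix $G$ is the same for all agents and $K=O(d^2)$, so
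$$\dot\xi_i=-\varepsilon\big((L\xi)_i-(L\xi)_1\big)+O\big((\|G\|+\varepsilon d)\,d+\eta\big).$$
By (G2) and Gronwall's inequality, there are $c_0,c_1>0$ and $C_1\ge1$, independent of $\varepsilon$ and $\kappa$, such that
$$d(t)\le C_1e^{-c_1\varepsilon(t-t_0)}d(t_0)+C\eta/\varepsilon\tag{13}$$
as long as $\|G\|\le2c_0\varepsilon$ and $d\le c_0$. Set
$$\gamma_0=c_0\varepsilon<1,\qquad d_0=\gamma_0^{1/(2\kappa)}.$$

From $v_u\le d^2$, $D(v)\le v^\kappa$ and $3\int uu^\top du=I$, we get $\|G\|\le d^{2\kappa}$. For small $\kappa$, both conditions for (13) hold on $\{d\le2C_1d_0\}$. Thus, if $d(t_0)\le d_0$ and $\eta$ is small, (13) holds for all $t\ge t_0$. This proves (i) for large $T$.

It also shows that a solution reaching $\{d\le d_0\}$ lies in that set for all large $t$. For (ii), it remains to prove that the solutions with $d(t)>d_0$ for all $t$ form a null set. Assume from now on that all nodes are roots.

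**Step 3: estimates on $G$.** Let $u_*$ be the axis of a relative rotation $R_jR_i^\top$ whose angle equals $d$. Since
$$v_u=\tfrac12\sum_{i,j}\pi_i\pi_j|R_i^\top u-R_j^\top u|^2,$$
we have
$$c\,d^2|u\times u_*|^2\le v_u\le d^2,\qquad |\partial_xv_u|\le C\sqrt{v_u}.$$
Moreover, $|D(v)-v^\kappa|\le\sigma^\kappa$ and $0\le D'(v)\le\kappa v^{\kappa-1}$. Also $1-z^\kappa\le\kappa|\log z|$ for $0<z\le1$.

Both $\log|u\times u_*|$ and $|u\times u_*|^{-1}$ are integrable on $\mathbb S^2$. Taking $\kappa\le1/4$ and $\sigma^\kappa\le\kappa\gamma_0$, we obtain, for $d\ge d_0/2$,
$$G=d^{2\kappa}\big(I+O(\kappa)\big),\qquad\|\partial_xG\|\le C\kappa\,d^{2\kappa-1}.\tag{14}$$

**Step 4: localization.** Take $\eta\le\varepsilon d_0$. Along a solution with $d>d_0$, agent $i$ has velocity $-G\nabla\varphi(R_i)+O(\varepsilon d)$. By (14) and Lemma 1, there are critical points $p_i$ with
$$\limsup\operatorname{dist}(R_i,p_i)\le C\varepsilon\,(\limsup d)^{1-2\kappa}.\tag{15}$$

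Suppose that the $p_i$ are not all equal. Then at least one differs from $I_3$. On an $O(\varepsilon)$-neighborhood of $(p_1,\dots,p_n)$ we have $d\ge1$, and the Jacobian of (8) is
$$-\operatorname{diag}(H_{p_1},\dots,H_{p_n})+O(\varepsilon+\kappa).$$
By Lemma 2(b), these solutions form a null set.

Suppose now that all $p_i$ equal $p$. Write $R_i=\exp([\xi_i]^\times)p$ and $|\xi|=\max_i|\xi_i|$. Since $d\le2|\xi|$, (15) gives, for some constant $C_2$ and all large $t$,
$$|\xi|\le\rho_0:=(C_2\varepsilon)^{1/(2\kappa)}.$$
Choose $\varepsilon$ so small that $(C_2\varepsilon)^2<c_0\varepsilon$. Then
$$\rho_0\to0\quad\text{and}\quad\rho_0^2/d_0\to0\qquad\text{as }\kappa\to0.\tag{16}$$
In these coordinates,
$$\dot\xi_i=-GH_p\xi_i-\varepsilon(L\xi)_i+O(|\xi|^2+\eta).\tag{17}$$

If $p=I_3$, replace $G$ by $d^{2\kappa}I$ at a cost $O(\kappa|\xi|)$. The linear part then contracts $|\xi|$ at a rate of at least $3\gamma_0$, which does not depend on $\kappa$. For small $\kappa$ this gives $\limsup|\xi|\le C\eta/\gamma_0$. For small $\eta$ this contradicts $d>d_0$. Hence $p$ is a half-turn.

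By (G2), the transition matrix of $\dot z=-\varepsilon L z$ from time $t$ to infinity is $\mathbf 1\varpi(t)^\top$. Here $\varpi$ is a probability vector with $\dot\varpi^\top=\varepsilon\varpi^\top L$. By (17), the centroid $\bar\xi=\sum_i\varpi_i\xi_i$ satisfies
$$\dot{\bar\xi}=-GH_p\bar\xi+O(\rho_0^2+\eta).$$
Lemma 1, applied to $\exp([\bar\xi]^\times)p$, yields $\limsup|\bar\xi|\le C(\rho_0^2+\eta)/\gamma_0$. By (16), this is less than $d_0$ for small $\kappa,\eta$. Since $|\xi_i-\bar\xi|\le2d$, every remaining solution eventually satisfies
$$d\ge d_0,\qquad|\xi|\le\rho_0,\qquad|\xi|\le3d.\tag{18}$$

**Step 5: the remaining solutions form a null set.** Let $\xi,\tilde\xi$ both satisfy (18) from some integer time on, and put $z=\xi-\tilde\xi$. At a given time, let $\tilde d\le d$ be their disagreements, exchanging labels if necessary, and let $\tilde G,G$ be the corresponding matrices. We claim that
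$$\|G-\tilde G\|\,\tilde d\le C\kappa|z|.\tag{19}$$
If $|z|\le\tilde d/4$, the disagreement is at least $\tilde d/2$ along the segment joining the two states, and the derivative bound in (14) gives (19). If $|z|>\tilde d/4$, the first part of (14) and concavity give
$$\|G-\tilde G\|\le C\kappa+2\kappa\,\tilde d^{\,2\kappa-1}(d-\tilde d).$$
Then (19) follows from $d-\tilde d\le2|z|$.

Now subtract the equations (8) of the two solutions. The difference $G-\tilde G$ multiplies a gradient of size $O(|\tilde\xi|)=O(\tilde d)$, so (19) controls that term. The derivative of $K$ vanishes at $\xi=0$. Therefore
$$\dot z_i=-\gamma(t)H_pz_i-\varepsilon(Lz)_i+O\big((\kappa+\rho_0+\eta)|z|\big),\tag{20}$$
with $\gamma=\max(d,\tilde d)^{2\kappa}\in[\gamma_0,1]$.

By (1), the eigenvalues of $H_p$ can be labeled so that $\lambda_1\le-1$ and $\lambda_2,\lambda_3\ge\lambda_1+1$. Let $z^k\in\mathbb R^n$ collect the components of the $z_i$ along the $k$th eigenvector. Without its remainder, (20) has the unit-time map
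$$z^k\mapsto z^k_+=e^{-\lambda_k\theta}Sz^k,\qquad\theta\in[\gamma_0,1].$$
By (G2), $S$ is stochastic with all entries at least $s_0>0$, where $s_0$ does not depend on $\kappa$.

Put $m(z)=\min_iz_i^1$, and consider the open cone
$$\mathcal C=\big\{z:\ |z^2|_\infty<m(z),\ \ |z^3|_\infty<m(z),\ \ |z^1|_\infty<2m(z)/s_0\big\}.$$
For $z\in\mathcal C$,
$$m(z_+)\ge e^{\gamma_0}m(z),\qquad|z_+^2|_\infty,\,|z_+^3|_\infty\le e^{-\gamma_0}m(z_+),\qquad|z_+^1|_\infty\le m(z_+)/s_0 .$$
These margins do not depend on $\kappa$, and $|z|$ is comparable to $m(z)$ on $\mathcal C$. For small $\kappa,\eta$, the full equation (20) therefore maps $\mathcal C$ into itself in unit time and multiplies $m$ by at least $e^{\gamma_0/2}$.

Since $z$ stays bounded, it cannot start in $\mathcal C$. Lemma 2(a) completes the proof of (ii). ∎

## Appendix IV: Proof of Theorems 1–3

Let $S_k$ be the transition map of $\dot x=F^{L(t)}(x)$ over $[k,k+1]$. At most $1+1/\tau_D$ switches occur in this interval. By Proposition 1, we can choose $g,h$ so that the kinematic closed-loop maps $T_k$ are as close as we wish to $S_k$ in $C^1$, uniformly over $k$ and admissible topologies.

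**Step 1: the dynamic unit-time maps.** The command $\omega_i^c$ is bounded, and
$$\frac{d}{dt}\,\omega_i^\top J_i\omega_i=2k_\omega\,\omega_i^\top(\omega_i^c-\omega_i).$$
Hence a product $\mathcal B$ of ellipsoids, independent of $k_\omega$, is forward invariant and is entered by every solution.

Put $\mu=1/k_\omega$ and $\hat R_i=R_i\exp(\mu[J_i\omega_i]^\times)$. For $\omega\in\mathcal B$,
$$\dot{\hat R}_i=\hat R_i\big[\omega_i^c(t,\hat x)+O(\mu)\big]^\times,\qquad\mu J_i\dot\omega_i=\omega_i^c(t,\hat x)-\omega_i+O(\mu),$$
with remainders of order $\mu$ in $C^1$.

The second equation bounds the variation of $\omega$ by a constant times its initial value plus the supremum of the variation of $\hat x$. By Gronwall's inequality, $\hat x$ and its variation follow the kinematic system up to $O(\mu)$ over a unit interval. Near the end of that interval $\omega^c\equiv0$, so $\omega$ and its variation decay to $O(\mu)$. Thus the dynamic unit-time map is $O(\mu)$-close in $C^1$ to $(x,\omega)\mapsto(T_k(x),0)$.

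We may therefore assume that the unit-time maps are $\delta'$-close in $C^1$ to $(S_k(x),0)$, where $\delta'$ is as small as needed in terms of the constants of Proposition 3. In the kinematic case, omit $\omega$ in what follows.

**Step 2: local stability.** The true maps and the model maps both fix $\mathcal A\times\{0\}$ pointwise. Their $T$-fold compositions therefore differ by at most $C\delta'(d+|\omega|)$. By Proposition 3(i), for small $\delta'$ the true composition preserves $\{d\le d_0,\ \omega\in\mathcal B\}$ and contracts $d+|\omega|$ there by a factor of at least two.

Gronwall's inequality controls the intermediate times, which gives uniform local exponential stability. The angular velocities decay exponentially, so the attitudes converge to a common constant. It remains to show that almost every solution enters this set at an integer time. The set of convergent initial states is open, so Fubini's theorem applies to it below.

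**Step 3: all nodes are roots.** Fix an integer starting time and an initial value $\omega\in\mathcal B$. This slice of the state space is a graph over $x$ with slope zero.

On any graph of slope at most one, the $x$-component of the unit-time map is a diffeomorphism $\tilde T_k$ that is $O(\delta')$-close to $S_k$ in $C^1$. The image is again a graph, of slope $O(\delta')\le1$. By induction, all solutions starting on the slice obey $x_{k+1}=\tilde T_k(x_k)$.

Write $S_k^{-1}\tilde T_k(x)=\exp([\xi_k(x)]^\times)x$ componentwise, with $\|\xi_k\|_{C^1}=O(\delta')$. Let $S_{t,k}$ be the model transition map from $k$ to $t$, and interpolate by
$$x(t)=S_{t,k}\Big(\exp\big((t-k)[\xi_k(x_k)]^\times\big)\,x_k\Big),\qquad k\le t\le k+1.$$
The maps $x_k\mapsto x(t)$ are diffeomorphisms, and $S_{t,k}^{\pm1}$ are uniformly bounded in $C^2$. These curves are therefore the solutions of a system (8) with $\|r\|_{C^1}=O(\delta')\le\eta$.

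By Proposition 3(ii) and Step 2, almost every point of the slice converges. Apply Fubini's theorem over $\omega\in\mathcal B$, and take the countable union over the integer times at which $\mathcal B$ has been entered. This gives almost global convergence.

**Step 4: general topologies.** The roots form a closed subsystem to which Step 3 applies. Fix a root trajectory that converges to rest at a common attitude $R_0$. For large $k$, the unit-time maps of the other agents are $O(\delta')$-close in $C^1$ to the model maps with the roots held at $R_0$.

Repeat Step 3 for these agents, using Proposition 3(iii), and run the interpolated model on. Step 1 of Appendix III gives $\limsup\varphi(R_iR_0^\top)\le C\eta/\varepsilon$ for almost every initial state. For our small $\eta$, the disagreement of the whole network is thus eventually below $d_0$, and Step 2 applies. Fubini's theorem over the initial states of the roots proves Theorems 1 and 2.

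In Theorem 3, the only root is the reference, which is at rest at $R_r$. The argument just given applies to this particular root trajectory, for every $R_r$. ∎

## Appendix V: Proof of Proposition 4

**Item (i).** A graph without a root contains two disjoint nonempty groups that receive nothing from outside. Synchronize them at two distinct, arbitrarily close attitudes, and place the other agents nearby. Both groups remain at rest.

**Item (ii).** Global asymptotic stability on the compact space $SO(3)^n$ would imply uniform attraction. Some iterate of the period map would then send the whole space into a small neighborhood of $\mathcal A$. This is impossible because that map is a diffeomorphism.

**Item (iii).** Let $R_*$ maximize $|h|$. If $h$ were injective near $R_*$, invariance of domain would make $h(R_*)$ an interior point of the image, contradicting maximality. So there are $R\ne R'$, arbitrarily close to $R_*$, with $h(R)=h(R')$.

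Place one agent at $R'$ and the others at $R$. Each agent has exactly the data it would have if the whole network were synchronized at its own attitude. This configuration is therefore an equilibrium outside $\mathcal A$ and arbitrarily close to it. ∎

## References

[1] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *IEEE Conf. Decision and Control*, 2004.

[2] J. Markdahl, "A geometric obstruction to almost global synchronization on Riemannian manifolds," arXiv:1808.00862.

[3] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341.

[4] R. Tron, B. Afsari and R. Vidal, "Intrinsic consensus on $SO(3)$ with almost-global convergence," *IEEE Conf. Decision and Control*, 2012.

[5] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control Optim.*, vol. 48, 2009.

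[6] J. Thunberg, J. Markdahl and J. Gonçalves, "Dynamic controllers for column synchronization of rotation matrices: a QR-factorization approach," arXiv:1708.03549.

[7] A. Sarlette, S. E. Tuna, V. D. Blondel and R. Sepulchre, "Global synchronization on the circle," *IFAC World Congress*, 2008.

[8] A. Sarlette and C. Lageman, "Synchronization with partial state coupling on $SO(n)$," *SIAM J. Control Optim.*, vol. 50, 2012.

[9] M. Boughellaba, S. Berkane and A. Tayebi, "Attitude synchronization on $SO(3)$ for heterogeneous multi-agent systems using vector measurements," arXiv:2503.22870.

[10] M. Afshari, M. Boughellaba and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752.

[11] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," *IEEE Conf. Decision and Control*, 1991.

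[12] S. Michalowsky, B. Gharesifard and C. Ebenbauer, "A Lie bracket approximation approach to distributed optimization over directed graphs," *Automatica*, vol. 112, 2020.

[13] M. D. Shuster and S. D. Oh, "Three-axis attitude determination from vector observations," *J. Guidance and Control*, vol. 4, 1981.
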